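# Stochastic Zeroth-Order Quasar-Convex Optimization with a Finite Stride

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for quasar-convex functions use finite differences, but their hypothesis concerns a derivative. We ask what happens when the hypothesis is also a finite difference: the function is only known to decrease after moving a fraction $s$ of the way to its minimizer. Such functions can have infinitely many spurious local minima. We show that continuized acceleration survives when $s$ is below an accuracy-dependent threshold, which is sharp up to a constant. For fixed $s\le 1/2$, we determine the exponential rate of the complexity in the dimension $d$: it tends to $\log\frac1{1-s}$ at high accuracy. In particular, midpoint star-convex functions cost essentially $2^d$ evaluations. If the decrease holds for all fractions above $s$, the high-accuracy transition to polynomial complexity occurs at $s=1/d$, up to logarithms. We deduce the admissible level of adversarial noise for ordinary smooth quasar-convex functions.

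**Keywords.** Quasar-convexity, zeroth-order optimization, oracle complexity, adversarial noise

**MSC codes.** 90C26, 90C56, 90C60

## 1. Introduction

Let $f(x)=\mathbb E_\xi[f(x,\xi)]$ be a smooth function on $\mathbb R^d$, with minimizer $x^*$ and minimum $f^*$. We study how many evaluations of the functions $f(\cdot,\xi)$ are needed to produce a point $\hat x$ with

$$\mathbb E[f(\hat x)]-f^*\le\varepsilon. \tag{1.1}$$

Under smoothness alone, this number scales like $\varepsilon^{-d/2}$ [15]. Some structure is therefore required.

**Zeroth-order quasar-convex optimization.** A function is $\tau$-quasar-convex, with $\tau\in(0,1]$, if $\langle\nabla f(x),x-x^*\rangle\ge\tau(f(x)-f^*)$ for all $x$. The case $\tau=1$ is star-convexity. Gradient methods can be accelerated on this class [10], and random finite differences were analyzed in [6]. Gbaguidi and Hermant [8] combined finite differences with the continuized method of [5], and obtained $\mathcal O(d/(\tau\sqrt\varepsilon))$ iterations. For star-convex functions, Lee and Valiant [13] gave a cutting-plane method that is polynomial in $d$ and $\log(1/\varepsilon)$.

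**A finite difference in the hypothesis.** The algorithm of [8] never sees a gradient, so it is natural to state its hypothesis without one.

**Assumption 1.1.** For a given set $S\subset(0,1]$ of *strides*, all $\lambda\in S$ and all $x\in\mathbb R^d$,

$$f\big((1-\lambda)x+\lambda x^*\big)-f^*\le(1-\tau\lambda)\big(f(x)-f^*\big). \tag{1.2}$$

For $S=(0,1]$ this is equivalent to quasar-convexity [10]. We consider $S=\{s\}$ and $S=[s,1]$. The case $\tau=1$, $S=\{1/2\}$ is *midpoint star-convexity*.

For a continuous function, midpoint convexity implies convexity. The analogous statement for star-convexity is false. The function

$$f(x)=\|x\|^2\big(3+\sin(2\pi\log_2\|x\|)\big)$$

has a Lipschitz gradient and satisfies (1.2) with $\tau=1$ and $S=[1/2,1]$, yet it has infinitely many spheres of spurious local minima. A zeroth-order method can compare distant points, so it need not be trapped by them. *How long can the stride be before the problem becomes hard, and how hard does it become?*

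**The difficulty of long strides.** Inequality (1.2) compares two points on a line through the unknown $x^*$, and it does not directly provide a separating hyperplane. The closest tool comes from bandit convex optimization. Bubeck, Eldan and Lee [3] associate with a distribution of candidate minimizers its *core*, the law left invariant by a step toward a random candidate. The regularity of the core is hard to control, so they replace it with a Gaussian, using the convexity of the loss. The related surrogate of [12], which has a stride of about $1/d$, also relies on convexity. These arguments are not available under Assumption 1.1.

**Contributions.** We prove that a regularized form of the method of [8] keeps the accelerated rate for $s\le\tau\varepsilon$, and that no algorithm does so in high dimension when $s\gg\tau\varepsilon$. We then find the exact exponential rate for a fixed stride, and a bound for $S=[s,1]$ that is polynomial for $s\lesssim1/d$, up to a logarithm. Both come from the elimination method of Section 2. Finally, we determine up to logarithms the adversarial noise that smooth quasar-convex optimization tolerates. Such noise is allowed in the convex analysis of [9] and was left aside in [8].

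## 2. Zeroth-order elimination by circulations

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. The mass of a measure $w$ is $|w|$. The letters $c,C$ denote positive constants, universal unless stated otherwise. We use the stochastic model of [8].

**Assumption 2.1.** The gradient of $f(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\mathbb E[L(\xi)^2]\le L^2$. For some $\rho\ge1$ and $\sigma\ge0$, we have $\mathbb E\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $x$. Finally, $\|x^*\|\le R$.

Each fresh sample $\xi$ may be evaluated at two points. *Adversarial noise of level $\Delta$* adds to each value an unknown measurable function of $(x,\xi)$ bounded by $\Delta$.

We rescale so that $L=R=1$. Thus $\varepsilon$, $\Delta$ and $\sigma$ stand for $\varepsilon/(LR^2)$, $\Delta/(LR^2)$ and $\sigma/(LR)$. We assume $\varepsilon\le1$ and write

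$$\varsigma=\rho+\sigma^2,\qquad \Lambda=\log\frac{2d}{\tau\varepsilon}.$$

Let $N_S$ be the least number of evaluations with which a randomized algorithm, knowing the parameters, guarantees (1.1) under Assumptions 1.1 and 2.1 with $\Delta=0$. Note that $N_{[s,1]}\le N_{\{s\}}$.

### 2.1. The method

Let $s=\min S$, and set

$$\eta=\frac{\tau s\varepsilon}{100},\qquad \mathcal Y=\mathbb B\cap\frac{\eta}{\sqrt d}\,\mathbb Z^d .$$

Then $\log|\mathcal Y|\le d\log(3\sqrt d/\eta)$. Rounding $x^*$ toward zero gives $y^*\in\mathcal Y$ with $\|y^*-x^*\|\le\eta$.

We look for a random step toward a random candidate that leaves the law of the current point almost unchanged. Such a step cannot decrease $f$ on average, whereas a step toward $y^*$ does.

**Definition 2.2.** Let $p$ be a probability on $\mathcal Y$. An *$(M,\beta)$-circulation* for $p$ consists of a probability $\nu$ on $2\mathbb B$ and measures $(w_y)_{y\in\mathcal Y}$ on $2\mathbb B\times2\mathbb B$, each of mass at most one, such that:

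- **(C1)** $w_y$-almost every $(x,x')$ satisfies $\|x'-(1-\lambda)x-\lambda y\|\le\eta$ for some $\lambda\in S$;
- **(C2)** both marginals of each $w_y$ are at most $M\nu$;
- **(C3)** the measure $w=\sum_yp(y)w_y$ has mass at least $\beta$, and its two marginals differ by at most $\eta|w|$ on every Borel set.

Let $\phi(x)$ be the mean difference between the evaluations at $x$ and at $0$, made with the same $\xi$. Let $\bar w$ be the first marginal of $w/|w|$, and put $\bar\phi=\int\phi\,d\bar w$. The *score* of a candidate is

$$\ell(y)=\int\Big[\phi(x')-(1-\tau s)\phi(x)-\tau s\big(\bar\phi-\tfrac\varepsilon4\big)\Big]\,dw_y(x,x'). \tag{2.1}$$

The method starts with all of $\mathcal Y$ and repeats the following round.

1. Take a circulation for the uniform law on the remaining candidates.
2. Query one batch of points drawn from $\nu$. Estimate $\bar\phi$ and all the scores by importance sampling.
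3. Delete the candidates whose estimated score exceeds $5\eta\beta$.

It stops when no candidate remains, or after $\lceil2\log|\mathcal Y|/(\eta\beta)\rceil$ rounds. It returns a sample from the law $\bar w$ of the round with the smallest estimate of $\bar\phi$.

**Proposition 2.3.** *Suppose that every $p$ has an $(M,\beta)$-circulation, and that $\Delta\le\eta/2$. With a suitable batch size, the method achieves (1.1) using at most $C\varsigma M(\eta\beta)^{-6}\log^2|\mathcal Y|$ evaluations.*

The proof is in Appendix A.

### 2.2. Analysis tools: sliding windows and Poisson sums

It remains to build circulations with a small $M$. The following identity indicates what to expect. Suppose that $X$ has a density and is independent of $Y$, and that $X'=(1-s)X+sY$ has the same law as $X$, so that this law is the core of [3]. Writing $h$ for differential entropy, assumed finite,

$$I(Y;X')=h(X')-h\big((1-s)X\big)=d\log\frac1{1-s},$$

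whatever the law of $Y$. This suggests $M\approx(1-s)^{-d}$. However, the identity only controls an average logarithm of a density ratio. Condition (C2) is pointwise, and discarding the exceptional pairs may destroy (C3).

We overcome this in two ways. The first uses a consequence of Ramsey's theorem.

**Lemma 2.4** (Alon and Feldheim [1, Theorem 2]). *For all integers $k,n,q\ge1$ there is $\beta_0>0$ with the following property. If $(V_i)_{i\in\mathbb Z}$ are i.i.d. and $\mathsf c$ is a measurable function of $k$ variables with at most $q$ values, then the variables $\mathsf c(V_{i-k+1},\dots,V_i)$, $0\le i\le n$, are all equal with probability at least $\beta_0$.*

The constant does not depend on $\mathsf c$ or on the law of $V_i$. By Borel isomorphism, the same constant applies to $\mathbb R^d$-valued variables for every $d$.

The second way uses Poisson sums. Put $\hat y=(y,1)\in\mathbb R^{d+1}$. For a finite measure $\pi$ on $\mathcal Y$, let $P_\pi$ be the law of $\sum_yn_y\hat y$, where the $n_y$ are independent Poisson variables with means $\pi(y)$. Let $H(\pi)$ be its Shannon entropy.

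**Lemma 2.5.** *Let $p$ be a probability on $\mathcal Y$, let $a>0$, and let $m\ge1$ be an integer. Put $J=2H(ap)/a$. There is a measure $\pi\le ap$ with $|\pi|\ge a/2$ such that, whenever $\pi(y)>0$, some measure $G_y$ satisfies*

$$G_y\le P_{2m\pi},\qquad |G_y|\ge1-2^{1-m},\qquad \delta_{2\hat y}*G_y\le m^2e^{4J+4}P_{2m\pi}.$$

The proof is in Appendix B.

## 3. Complexity results

We begin with short strides.

**Theorem 3.1.** *If $s\le\tau\varepsilon$, then*

$$N_{\{s\}}\le C\left(\frac{d\rho}{\tau\sqrt\varepsilon}+\frac{d\sigma^2}{\tau^2\varepsilon^2}\right).$$

*Sketch of Proof.* Adding $\frac s2\|x\|^2$ to $f$ restores quasar-convexity up to a constant error. The continuized method does not accumulate this error. See Section 4.1.

The next result shows that the condition on $s$ is sharp up to a constant.

**Theorem 3.2.** *For each $\theta\in(0,1/6]$ there is $c_\theta>0$ such that, if $s\le1/2$ and $\varepsilon\le c_\theta\min\{1,s/\tau\}$, then*

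$$N_{[s,1]}\ge\tfrac12(1-s)^{-(1-3\theta)(d-1)}-1 .$$

*This holds even with exact evaluations.*

*Sketch of Proof.* A step of stride at least $s$ toward $x^*$ can increase the norm only if it lands in a cone around the axis $\mathbb Rx^*$, whose half-angle has sine $1-s$. We build a function that is radial outside a slightly larger cone. See Section 4.2.

This exponent is the correct one, even if only a single stride is assumed.

**Theorem 3.3.** *Fix $s\in(0,1)$, $\tau$, $\varepsilon$, $\rho$ and $\sigma$. As $d\to\infty$,*

$$N_{\{s\}}\le(1-s)^{-d}e^{o(d)} .$$

*Consequently, for $s\le1/2$ and for both $S=\{s\}$ and $S=[s,1]$,*

$$\lim_{\varepsilon\to0}\ \liminf_{d\to\infty}\frac{\log N_S}{d}=\lim_{\varepsilon\to0}\ \limsup_{d\to\infty}\frac{\log N_S}{d}=\log\frac1{1-s}.$$

*Sketch of Proof.* We run the stationary chain whose law is the core. By Lemma 2.4, with a probability independent of $d$, the density of the core stays nearly constant over many consecutive steps. These runs form a circulation. See Section 4.3.

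Thus $2^{d+o(d)}$ evaluations minimize a midpoint star-convex function to any fixed accuracy, and no smaller base works for all accuracies. The term $o(d)$ hides Ramsey numbers, so the theorem says nothing when $s$ is of order $1/d$. The following bound is uniform in all parameters.

**Theorem 3.4.** *For every $s\in(0,1]$,*

$$N_{[s,1]}\le\varsigma\exp\big(C\Lambda+Csd\Lambda^2\big).$$

*The same bound holds under adversarial noise of level $\Delta\le\tau s\varepsilon/200$.*

*Sketch of Proof.* We follow a weighted mean of candidates that arrive at Poisson times. The compensation formula gives (C3), and Lemma 2.5 gives (C2). See Section 4.4.

Table 1 summarizes these results.

| Stride | Number of evaluations |
|---|---|
| $s\le\tau\varepsilon$ | $\mathcal O(d/(\tau\sqrt\varepsilon))$ |
| $s\le1/(d\Lambda)$ | polynomial in $d/(\tau\varepsilon)$ |
| $C\max\{\tau\varepsilon,\Lambda/d\}\le s\le1/2$ | between $e^{csd}$ and $e^{Csd\Lambda^2}$ |
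| $s\le1/2$ fixed, $d\to\infty$, then $\varepsilon\to0$ | $(1-s)^{-(1+o(1))d}$ |

*Table 1. Complexity for $S=[s,1]$, exact evaluations and $\varepsilon\le c$.*

A quasar-convex function satisfies (1.2) at every stride, so we may choose the stride that best resists noise.

**Theorem 3.5.** *Consider $\tau$-quasar-convex functions satisfying Assumption 2.1, and let*

$$\Delta^*=\tau\varepsilon\,\max\left\{\frac1d,\sqrt{\frac{\tau\varepsilon}{d}}\right\}.$$

*(i) If $\Delta\le c\Delta^*/\Lambda$, then $\varsigma\,(2d/(\tau\varepsilon))^C$ evaluations suffice for (1.1).*

*(ii) If $\varepsilon\le c$, $1\le K\le d$ and $\Delta\ge CK\Delta^*$, then $\frac12e^{cK}-1$ evaluations are necessary.*

**Comparison with earlier work.** The guarantees of [6, 8, 10, 13] assume (1.2) for arbitrarily short strides. Theorems 3.1, 3.3 and 3.4 cover strictly larger classes of smooth functions.

For Lipschitz convex functions, the noise level $\varepsilon/d$ is attained in [2]. Risteski and Li [16], following Singer and Vondrák [17], determined the corresponding threshold up to logarithms. For the level $\varepsilon^{3/2}/\sqrt d$ under smooth convexity, see [14] and its references. The method of [2] samples from a nearly log-concave law, which quasar-convexity does not provide. Theorem 3.5 attains the order $1/d$ without convexity and identifies the dependence on $\tau$. Hiding the minimizer in a cone is an idea from [16, 17].

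Theorems 3.3, 3.4 and 3.5(i) bound evaluations only: the elimination method stores exponentially many candidates. We do not know whether the factor $\Lambda^2$ in Theorem 3.4 can be removed, or whether that theorem holds for $S=\{s\}$.

## 4. Proofs of the complexity results

### 4.1. Short strides: proof of Theorem 3.1

Smoothness and (1.2) at $\lambda=s$ give

$$\langle\nabla f(x),x-x^*\rangle\ge\tau(f(x)-f^*)-\tfrac s2\|x-x^*\|^2 .$$

Relaxations of this kind are studied in [11]. Let $f_\alpha(x)=\mathbb E f(x+\alpha u)$, with $u$ uniform on $\mathbb B$. Then $|f_\alpha-f|\le\alpha^2/2$ and $\|\nabla f_\alpha-\nabla f\|\le\alpha$. Apply the last display at $x+\alpha u$ and average. Since $\mathbb E\langle\nabla f(x+\alpha u),\alpha u\rangle\le\alpha^2$, we obtain

$$\langle\nabla f_\alpha(x),x-x^*\rangle\ge\tau(f_\alpha(x)-f^*)-\tfrac s2\|x-x^*\|^2-2\alpha^2 . \tag{4.1}$$

Take $\alpha=\tau\varepsilon/(8d)$, and define the $2$-smooth function $g=f_\alpha+\frac s2\|\cdot\|^2$. Put $\bar f=f^*+(s/2+2\alpha^2)/\tau$. The identity $2\langle x,x-x^*\rangle-\|x-x^*\|^2=\|x\|^2-\|x^*\|^2$ yields

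$$\langle\nabla g(x),x-x^*\rangle\ge\tau(f_\alpha(x)-f^*)+\tfrac s2(\|x\|^2-1)-2\alpha^2\ge\tau(g(x)-\bar f). \tag{4.2}$$

Since $f_\alpha\ge f^*$, dividing the first inequality by $\|x\|+1$ gives $s\|x\|\le2\|\nabla g(x)\|+s+4\alpha^2$. Hence

$$s\|x\|\le2\|\nabla g(x)\|+2\tau\varepsilon,\qquad\|\nabla f(x)\|\le3\|\nabla g(x)\|+2\tau\varepsilon .$$

For $v$ uniform on the unit sphere, let

$$G=\frac d\alpha\big(f(x+\alpha v,\xi)-f(x,\xi)\big)v+sx .$$

This is an unbiased estimate of $\nabla g(x)$ [7]. Taylor's formula and $\mathbb E[vv^\top]=I/d$ give

$$\mathbb E\|G\|^2\le4d\,\mathbb E\|\nabla f(x,\xi)\|^2+d^2\alpha^2+2s^2\|x\|^2\le D\|\nabla g(x)\|^2+V,$$

where $V=49d\rho\tau^2\varepsilon^2+4d\sigma^2$ and $D=\max\{88d\rho,\ 22V/(\tau\varepsilon^{3/2})\}$.

We run the Euclidean dynamics of [5, 8] from $x_0=z_0=0$. Between the rings of a rate-one Poisson clock, $\dot x=\frac2{\tau t}(z-x)$ and $\dot z=0$. At a ring,

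$$x\leftarrow x-\frac{G}{2D},\qquad z\leftarrow z-\frac{\tau t}{4D^2}G .$$

Let $a_t=\tau^2t^2/(8D^2)$. The drift of $a_t(g(x_t)-\bar f)+\frac12\|z_t-x^*\|^2$ is at most

$$\dot a_t\Big(g-\bar f-\frac1\tau\langle\nabla g,x_t-x^*\rangle\Big)-\frac{a_t}{2D}\|\nabla g\|^2+\frac{a_t}{2D^2}\mathbb E\|G\|^2\le\frac{a_tV}{2D^2},$$

by (4.2). On a bounded time interval, each jump multiplies $1+\mathbb E\max\{\|x\|^2,\|z\|^2\}$ by a bounded factor, so all terms are integrable. Integration gives

$$\mathbb E[g(x_t)]-\bar f\le\frac{4D^2}{\tau^2t^2}+\frac{Vt}{6D^2}.$$

At $t=8D/(\tau\sqrt\varepsilon)$ the right side is at most $\varepsilon/8$, so $\mathbb E[f(x_t)]-f^*\le3\varepsilon/4$. If the clock rings more than $2t$ times, we stop and return $0$. This has probability at most $e^{-t/3}\le\varepsilon/2$, and $f(0)-f^*\le1/2$. Thus $4t$ evaluations achieve (1.1), which is the stated bound. ∎

### 4.2. Lower bound: proof of Theorem 3.2

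For a unit vector $e$, write $x=te+u$ with $u\perp e$. For $\kappa\in(0,\sqrt3]$, let $\mathcal V_e=\{x:|t|\le\kappa\|u\|\}$.

**Lemma 4.1.** *Suppose that for each $e$ there is an instance with $f-f^*>2\varepsilon$ on $\mathcal V_e$, whose oracle agrees on $\mathcal V_e$ with a fixed function independent of $e$. Then (1.1) requires at least $\frac12(1+\kappa^2)^{(d-1)/2}-1$ evaluations.*

*Proof.* Let $e$ be uniform and let $x\ne0$ be fixed. Then $\|u\|^2/\|x\|^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Substituting $v=zv'$ in the Beta integral shows that its distribution function at $z$ is at most $z^{(d-1)/2}$. Hence $\mathbb P(x\notin\mathcal V_e)\le(1+\kappa^2)^{-(d-1)/2}$.

Run the algorithm on the fixed function. If its budget is below the stated bound, all its queries and its output lie in $\mathcal V_e$ with probability at least $1/2$. On this event, its run on the true instance is identical. Its average error therefore exceeds $\varepsilon$. ∎

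In the rest of this subsection, constants depend only on $\theta$.

**Two building blocks.** Let $\omega$ be smooth and even, equal to $v^2$ on $[0,1]$ and constant on $[1+\theta,\infty)$, with $0\le\omega'(v)\le2v$ for $v\ge0$. Define

$$Q(x)=\|u\|^2+\kappa^2\|u\|^2\,\omega\Big(\frac t{\kappa\|u\|}\Big),\qquad q=\sqrt Q,$$

with $Q=0$ when $u=0$. Then $Q$ is $2$-homogeneous and equals $\|x\|^2$ on $\mathcal V_e$. Moreover,

$$\|u\|^2\le Q\le\big(1+\kappa^2(1+\theta)^2\big)\|u\|^2,\qquad|\partial_tq|\le2\kappa . \tag{4.3}$$

The function $W(t,b)=b^2\omega(t/b)$ has bounded second derivatives, and $\partial_bW/b$ is bounded. Therefore $\nabla Q$ is $C$-Lipschitz, and $\|\nabla Q\|^2\le CQ$. It follows that $a(Q)$ has a $C$-Lipschitz gradient whenever $|a'(v)|+|va''(v)|\le C$.

Next, let $\Psi(x)=\psi(\|x-e\|^2)$, where $\psi\le1$ is smooth and nondecreasing, equals $v$ on $[0,1/16]$, and is constant on $[1/4,\infty)$. The distance from $e$ to $\mathcal V_e$ is $(1+\kappa^2)^{-1/2}\ge1/2$. Thus $\Psi$ equals a constant, at least $1/16$, on $\mathcal V_e$.

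**Parameter choices.** Put $r=1-s$, and define $\kappa$ by

$$1+\kappa^2(1+\theta)^2=r^{-2(1-\theta)} .$$

Then $s\le\kappa^2\le6s$, and Bernoulli's inequality gives $1+\kappa^2\ge r^{-2(1-3\theta)}$.

We construct $F\ge0$ with $F(e)=0$ and

$$F(x')\le(1-\lambda)^\tau F(x),\qquad x'=(1-\lambda)x+\lambda e, \tag{4.4}$$

whenever $1-\lambda\in[r^2,r]$. Composing such steps extends (4.4) to all $\lambda\in[s,1]$, which implies (1.2). We may therefore assume $s\le\lambda\le3/4$.

**The radial part.** Let $k=\lceil2/\theta\rceil$ and

$$A=\frac{Q^{k+1}}{(Q+(32\kappa)^2)^k}.$$

The derivative of $\log A$ with respect to $\log q$ is at least $2$ everywhere, and at least $k$ for $q\le32\kappa$. By (4.3),

$$q(x')\le(1-\lambda)^\theta q(x),\qquad q(x')\le(1-\lambda)q(x)+2\kappa\lambda .$$

If $q(x)\le32\kappa$, the first bound gives $A(x')\le(1-\lambda)^2A(x)$. Otherwise, the second gives $q(x')\le(1-\frac{15}{16}\lambda)q(x)\le(1-\lambda)^{3/4}q(x)$. In both cases,

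$$A(x')\le(1-\lambda)^{3/2}A(x)\le(1-\lambda)A(x)-\tfrac\lambda8A(x). \tag{4.5}$$

We also have $A\ge c\|u\|^2$ whenever $\|u\|\ge\kappa/2400$.

**The hidden slope.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define

$$b=\sqrt{\kappa^2\|u\|^2+(s/400)^2},\qquad\Gamma=t(2-t)\chi(t/b),\qquad P=(1-t)^2+\Gamma .$$

The function $P$ is a convex combination of $(1-t)^2$ and $1$. It equals $1$ on $\mathcal V_e$ and vanishes at $e$. Since $\|\nabla b\|\le\kappa$ and $\|\nabla^2b\|\le\kappa^2/b$, we have $\|\nabla^2P\|\le C(1+1/b)\le C/s$.

Because $b(x')\le b(x)$, the sum $\Sigma=|\Gamma(x)|+|\Gamma(x')|$ is at most $8b(1+b)$, with $b=b(x)$. There are two cases.

- If $\kappa\|u\|\le s/400$, then $\Sigma\le\lambda/32$. Also $\Sigma=0$ unless $|1-t|\ge1/2$, because $|1-t'|\le|1-t|$. Hence $\Sigma\le\lambda(1-t)^2/8$.
- Otherwise $\|u\|\ge\kappa/2400$, so $b+b^2\le C\|u\|^2$ and $\Sigma\le CA(x)$.

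In addition, $P(x')\le(1-\lambda)P(x)-\frac\lambda4(1-t)^2+\Sigma$. Take $\delta=cs$ with $c$ small, and let $F_0=A+\delta P$. With (4.5), we get

$$F_0(x')\le(1-\lambda)F_0(x)-\lambda\Big[\frac{A(x)}{16}+\frac{\delta(1-t)^2}8\Big]. \tag{4.6}$$

If $\|x-e\|\ge1/4$, then $\|u\|^2$ or $(1-t)^2$ is at least $1/32$, so the bracket is at least $c\delta$.

**Conclusion.** If $\|x-e\|\le1/4$, then $\Psi(x')=(1-\lambda)^2\Psi(x)$. Otherwise,

$$\Psi(x')\le\Psi(x)\le(1-\lambda)^\tau\Psi(x)+2\tau\lambda .$$

By (4.6), $F=F_0+\gamma\Psi$ satisfies (4.4) for $\gamma=c\min\{1,s/\tau\}$. Its gradient is $C$-Lipschitz. On $\mathcal V_e$, it is a fixed function of $\|x\|$ and is at least $\gamma/16$. Lemma 4.1, applied to $F/C$, proves the theorem. ∎

### 4.3. Exact exponent: proof of Theorem 3.3

Fix $\theta>0$ and a probability $p$ on $\mathcal Y$, and put $r=1-s$. Let $(Y_i,Z_i)_{i\in\mathbb Z}$ be mutually independent, where $Y_i\sim p$ and $Z_i$ has density proportional to $e^{-2d\|z\|/\eta}$. Define

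$$V_i=Y_i+Z_i,\qquad X_i=\sum_{j\ge0}sr^jV_{i-j}=rX_{i-1}+sV_i .$$

The $X_i$ have a common density $\mu$. It is a mixture of translates of the density of $sZ_0$, so $\log\mu$ is $2d/(s\eta)$-Lipschitz.

The variable $\|Z_i\|$ has a Gamma law with mean $\eta/2$ and variance $\eta^2/(4d)$. By Chebyshev's inequality, each of the events $\|Z_i\|>\eta$ and $\|X_i\|>2$ has probability at most $1/d$.

**A run at constant density.** Set $n=\lceil1/\eta\rceil$, and choose $k\ge1$ with $4r^k\le\theta s\eta$. Let $\tilde X_i=\sum_{j<k}sr^jV_{i-j}$. Give the window $(V_{i-k+1},\dots,V_i)$ the color

$$\Big\lfloor\frac{\log\mu(\tilde X_i)}{\theta d}\Big\rfloor$$

if $\tilde X_i\in2\mathbb B$, and one extra color otherwise. There are at most $8/(\theta s\eta)+3$ colors. By Lemma 2.4, the windows $i=0,\dots,n$ share a color with probability at least $2\beta$, where $\beta>0$ depends on neither $d$ nor $p$.

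Let $\mathcal E$ be the event that they share a color and that $\|Z_i\|\le\eta$ and $\|X_i\|\le2$ for $-k\le i\le n$. For large $d$, we have $\mathbb P(\mathcal E)\ge\beta$. On $\mathcal E$, for $0\le i\le n$, we have $\tilde X_i\in2\mathbb B$ and $\|X_i-\tilde X_i\|=r^k\|X_{i-k}\|\le2r^k$. Thus $|\log\mu(X_i)-\log\mu(\tilde X_i)|\le\theta d$, and

$$\mu(X_{i-1})\le e^{3\theta d}\mu(X_i),\qquad1\le i\le n. \tag{4.7}$$

**The circulation.** Let $\nu$ be $\mu$ conditioned on $2\mathbb B$. Set $w_y=0$ if $p(y)=0$, and otherwise

$$w_y=\frac1n\sum_{i=1}^n\mathbb P\big((X_{i-1},X_i)\in\cdot\,,\ \mathcal E\ \big|\ Y_i=y\big).$$

Condition (C1) holds with $\lambda=s$.

Since $X_{i-1}$ is independent of $Y_i$, the first marginal of $w_y$ is at most $\mu$. Given $(Y_i,Z_i)$, the density of $X_i$ at $x'$ is $r^{-d}\mu((x'-sV_i)/r)$. By (4.7), the part carried by $\mathcal E$ is at most $r^{-d}e^{3\theta d}\mu(x')$. This proves (C2) with $M=r^{-d}e^{3\theta d}$.

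Finally, $|w|=\mathbb P(\mathcal E)\ge\beta$, and the difference of the marginals of $w$ telescopes to

$$\frac1n\Big(\mathbb P(X_0\in\cdot\,,\mathcal E)-\mathbb P(X_n\in\cdot\,,\mathcal E)\Big).$$

This proves (C3).

Proposition 2.3 now gives $\limsup_d d^{-1}\log N_{\{s\}}\le\log(1/r)+3\theta$, and $\theta$ is arbitrary. The limits follow from Theorem 3.2. ∎

### 4.4. Uniform bound: proof of Theorem 3.4

Increasing $s$ enlarges the class and the allowed noise, so we may assume $s\ge1/(d\Lambda)$. Put

$$m=\lceil\log_2(6/\eta)\rceil\le C\Lambda,\qquad a=\frac1{12ms}.$$

We construct circulations with $\beta\ge1/4$ and $\log M\le C\Lambda+Csd\Lambda^2$. The theorem then follows from Proposition 2.3.

If $a<1$, take $w_y=\delta_{(y,y)}$ and $\nu$ uniform on $\mathcal Y$. Then $\log M=\log|\mathcal Y|\le Cd\Lambda\le Csd\Lambda^2$. Assume from now on that $a\ge1$.

**Entropy.** Under $P_{ap}$, the last coordinate is Poisson with mean $a$. Given that it equals $j$, the other coordinates jointly take at most $(1+2j\sqrt d/\eta)^d$ values. By Jensen's inequality,

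$$H(ap)\le\log\big(e(1+a)\big)+d\log\big(1+2a\sqrt d/\eta\big)\le Cd\Lambda .$$

Take $\pi$ and $G_y$ from Lemma 2.5. Then $J\le Csd\Lambda^2$, so $M=m^2e^{4J+4}$ has the required size.

**A periodic process.** Let $(T_i,Y_i)$ be a Poisson point process on $(-\infty,1]\times\mathcal Y$ with intensity $dt\otimes2m\pi$. For $t\in[0,1]$, define

$$U_t=\sum_{T_i\le t}2^{\lceil T_i\rceil}\hat Y_i .$$

Its last coordinate $W_t$ is almost surely finite and positive. For $U=(z,W)$, write $X(U)=z/W$. Then $X(U_t)\in\mathbb B$, and

$$X(U_t+2\hat y)=(1-\lambda)X(U_t)+\lambda y,\qquad\lambda=\frac2{W_t+2}. \tag{4.8}$$

Let $w_y^0$ be the law of $(X(U_t),X(U_t+2\hat y))$ for an independent uniform $t\in[0,1]$. Its first marginal does not depend on $y$, and we take it as $\nu$.

Since $U_1$ has the law of $2U_0$, the points $X(U_1)$ and $X(U_0)$ have the same law. For bounded measurable $\varphi$, the compensation formula gives

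$$0=\mathbb E\varphi(X(U_1))-\mathbb E\varphi(X(U_0))=2m\sum_y\pi(y)\int\big(\varphi(x')-\varphi(x)\big)\,dw_y^0 . \tag{4.9}$$

Thus $\sum_y\pi(y)w_y^0$ has equal marginals.

**Truncation.** Let $n=2m|\pi|$, so that $m\le n\le1/(6s)$. We have

$$\mathbb E\,e^{W_1/2}=\exp\Big(n\sum_{j\le0}(e^{2^j}-1)\Big)\le e^{7n/2}.$$

Hence $\mathbb P(W_t>10n)\le2^{-m}$. When $W_t\le10n$, the stride in (4.8) is at least $1/(6n)\ge s$.

The points with $T_i\in(-1,0]$ contribute to $U_t$ a summand of law $P_{2m\pi}$, independent of the rest. For $\pi(y)>0$, define $w_y^1\le w_y^0$ by replacing this law with $G_y$ and restricting to $\{W_t\le10n\}$. This removes mass at most $3\cdot2^{-m}\le\eta/2$.

The first marginal of $w_y^1$ is at most $\nu$. The second is at most $M\nu$, because $\delta_{2\hat y}*G_y\le MP_{2m\pi}$.

**Conclusion.** Set $w_y=\frac{\pi(y)}{ap(y)}w_y^1$ if $\pi(y)>0$, and $w_y=0$ otherwise. Conditions (C1) and (C2) hold. We have $|w|\ge|\pi|/(2a)\ge1/4$. By (4.9), the marginals of $w$ differ on any set by at most $\eta|\pi|/(2a)\le\eta|w|$. This is (C3). ∎

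### 4.5. Adversarial noise: proof of Theorem 3.5

**(i)** If $\Delta^*=\tau\varepsilon/d$, apply Theorem 3.4 with $s=1/(d\Lambda)$.

Otherwise $\Delta\le c(\tau\varepsilon)^{3/2}/\sqrt d$. Use the estimator $G$ of Section 4.1 with $s=0$ and $\alpha^2=\tau\varepsilon/8$. The noise changes its mean by at most $2\sqrt d\,\Delta/\alpha$. By (4.1), for $x\in\mathbb B$,

$$\langle\mathbb EG,x-x^*\rangle\ge\tau\big(f(x)-f^*-\varepsilon/2\big),\qquad\mathbb E\|G\|^2\le Cd^2\varsigma .$$

Run $n$ steps of stochastic gradient descent, projected on $\mathbb B$, with step $\gamma$. Telescoping $\|x_k-x^*\|^2$ shows that a uniformly chosen iterate has expected error at most

$$\frac\varepsilon2+\frac{2}{\tau\gamma n}+\frac{C\gamma d^2\varsigma}\tau .$$

The choices $\gamma=c\tau\varepsilon/(d^2\varsigma)$ and $n=\lceil Cd^2\varsigma/(\tau\varepsilon)^2\rceil$ give (1.1).

**(ii)** Use $Q,\Psi,\chi$ from Section 4.2, with $\theta=1/6$ and $\kappa^2=K/(4096d)$. Let $\varepsilon_1=C_1\varepsilon\le1/64$, where $C_1$ is fixed below, and let $Q_0=\max\{64\kappa^2,\tau\varepsilon_1\}\le1/64$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Redefine

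$$A=Q\,\zeta\Big(\frac Q{Q_0}\Big),\qquad\Gamma=\zeta\Big(\frac Q{2Q_0}\Big)\,t(2-t)\,\chi\Big(\frac t{\|u\|}\Big),\qquad F_0=A+\delta\big((1-t)^2+\Gamma\big),$$

where $\delta=c\tau\varepsilon_1$. As before, $F_0\ge0$ and $F_0(e)=0$.

If $Q\ge Q_0$, homogeneity and (4.3) give $\langle\nabla Q,x-e\rangle\ge2Q-4\kappa q\ge\frac32Q$. Hence $\langle\nabla A,x-e\rangle\ge\frac32A$ everywhere.

On the support of $\Gamma$, we have $A=Q\ge2Q_0$ and $|t|\le2q$. There, $\|\nabla\Gamma\|\le C(1+q)$ and $\|\nabla^2\Gamma\|\le C(1+1/q)$. Since $\delta\le cQ_0$, the gradient of $F_0$ is $C$-Lipschitz, and on this support

$$\delta\big(|\Gamma|+|\langle\nabla\Gamma,x-e\rangle|\big)\le C\delta(1+Q)\le A/4 .$$

Therefore

$$\langle\nabla F_0,x-e\rangle\ge F_0+\big[A/4+\delta(1-t)^2\big].$$

The bracket is at least $c\delta$ when $\|x-e\|\ge1/4$. Also, $\langle\nabla\Psi,x-e\rangle$ is nonnegative, and equals $2\Psi$ when $\|x-e\|\le1/4$. It follows that $F=F_0+c\varepsilon_1\Psi$ is $\tau$-quasar-convex for $c$ small. Divide $F$ by a universal constant to make it $1$-smooth, and choose $C_1$ so that the result exceeds $2\varepsilon$ on $\mathcal V_e$.

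On $\mathcal V_e$, the only term that depends on $e$ is $(1-t)^2+\Gamma$. It equals $1$ unless $Q\le4Q_0$, in which case $|t|\le2\kappa\sqrt{Q_0}$. Replacing it by $1$ on $\mathcal V_e$ changes the values by at most

$$6\delta\kappa\sqrt{Q_0}\le C\tau\varepsilon\,\kappa\big(\kappa+\sqrt{\tau\varepsilon}\big)\le CK\Delta^* .$$

This is an admissible noise. Lemma 4.1 gives the result, since $(1+\kappa^2)^{(d-1)/2}\ge e^{cK}$. ∎

## Appendix A. Elimination: proof of Proposition 2.3

We may assume $f(0)=0$. On $2\mathbb B$ we have $0\le f-f^*\le9/2$ and $\|\nabla f\|\le3$. Also $|\phi-f|\le\eta$, so the oscillation of $\phi$ there is at most $5$. By Assumption 2.1, each observed difference has second moment at most $C\varsigma$.

**Many scores are large.** Since $\tau s\varepsilon/4=25\eta$, condition (C3) gives

$$\sum_yp(y)\ell(y)=\int\big(\phi(x')-\phi(x)\big)\,dw+25\eta|w|\ge20\eta\beta .$$

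Every score is at most $6$. Hence the candidates with $\ell(y)\ge10\eta\beta$ have $p$-mass at least $5\eta\beta/3$.

**The score of $y^*$.** By (C1), $w_{y^*}$-almost every $x'$ is within $2\eta$ of $(1-\lambda)x+\lambda x^*$ for some $\lambda\in S$. By (1.2),

$$\phi(x')-(1-\tau s)\phi(x)\le\tau sf^*+8\eta .$$

Thus $\ell(y^*)\le|w_{y^*}|\big(\tau s(f^*-\bar\phi)+33\eta\big)$. This is nonpositive whenever $\bar\phi\ge f^*+\varepsilon/3$.

**Estimation.** By (C2), each of $\bar\phi$ and $\ell(y)$ is a known constant plus $\int\phi k\,d\nu$, for a known function $k$ with $|k|\le M/\beta$ and $\int|k|\,d\nu\le2$. A batch of size $n$ therefore gives unbiased estimates with variance at most $C\varsigma M/(\beta n)$.

Call an estimate bad if its error is at least $5\eta\beta$. Let $K=\lceil2\log|\mathcal Y|/(\eta\beta)\rceil$, and choose

$$\delta=\frac{\varepsilon\eta\beta}{36K},\qquad n=\Big\lceil\frac{C\varsigma M}{\eta^2\beta^3\delta}\Big\rceil .$$

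By Chebyshev's inequality, each estimate is bad with probability at most $\delta$, given the past.

Call a round successful if the estimates of $\bar\phi$ and $\ell(y^*)$ are not bad, and the candidates with bad estimates have $p$-mass at most $\eta\beta/2$. By Markov's inequality, all rounds are successful except with probability $4K\delta/(\eta\beta)=\varepsilon/9$.

**Conclusion.** A successful round deletes a fraction at least $\eta\beta$ of the candidates. If all rounds are successful, none remains after $K$ rounds. In particular, $y^*$ is deleted in some round, and in that round $\bar\phi<f^*+\varepsilon/3$. The selected round then satisfies

$$\int f\,d\bar w\le f^*+\varepsilon/3+11\eta\le f^*+\varepsilon/2 .$$

The failure event adds at most $(\varepsilon/9)(9/2)=\varepsilon/2$ to the expected error. The method uses at most $2nK$ evaluations, which gives the stated bound because $\varepsilon\ge\eta$. ∎

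## Appendix B. Poisson sums: proof of Lemma 2.5

We first discard candidates by minimizing a potential, in the spirit of outlier removal [4]. We then improve the resulting probability bound by convolution.

**The derivative of the entropy.** Write $P=P_\pi$ and let $Z\sim P$. If $\pi(y)>0$, then $\partial P(z)/\partial\pi(y)=P(z-\hat y)-P(z)$. Therefore

$$\frac{\partial H}{\partial\pi(y)}=\mathbb E\log\frac{P(Z)}{P(Z+\hat y)} . \tag{B.1}$$

To justify the differentiation, group the atoms by their last coordinate $j$. Each group has at most $|\mathcal Y|^j$ atoms, and its total mass is a Poisson probability. When $\pi(y)$ varies in a compact subset of $(0,\infty)$ and the other intensities are fixed, $|\log P(z)|=\mathcal O((1+j)^2)$ on the support. The differentiated series thus converges uniformly. The same grouping shows that $H$ is continuous on $\{0\le\pi\le ap\}$.

**Choice of $\pi$.** Let $\pi$ minimize $H(\pi)-J|\pi|$ on this compact set. Comparison with $ap$ gives $J(a-|\pi|)\le H(ap)$, so $|\pi|\ge a/2$. If $\pi(y)>0$, this coordinate can be decreased, so optimality implies that (B.1) is at most $J$.

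Fix such a $y$. The negative part of the logarithm in (B.1) has mean at most $\mathbb E[P(Z+\hat y)/P(Z)]\le1$. By Markov's inequality, the logarithm exceeds $2J+2$ with probability at most $1/2$. Splitting $P$ according to this event gives

$$P=P'+P'',\qquad\delta_{\hat y}*P'\le e^{2J+2}P,\qquad|P''|\le1/2 .$$

**Convolution.** Define

$$G=P^{*m}-(P'')^{*m}=\sum_{j=0}^{m-1}(P'')^{*j}*P'*P^{*(m-1-j)} .$$

Then $G\le P^{*m}$, $|G|\ge1-2^{-m}$ and $\delta_{\hat y}*G\le me^{2J+2}P^{*m}$. Since $P^{*2m}=P_{2m\pi}$, the measure $G_y=G*G$ has the three required properties. ∎
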